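\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Size}{size}
\DeclareMathOperator{\Depth}{depth}

\title{An elementary proof of the SDEONet approximation theorem\\ by Picard iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the error, size and depth bounds stated by Eigel and Miranda for SDEONet, a deep operator network for the solution of a stochastic differential equation (SDE). The branch net carries out logarithmically many Picard iterations on a time grid, and the trunk net consists of hat functions. Only linear interpolation, the It\^o isometry and standard moment bounds are used. The argument needs Lipschitz coefficients instead of smooth ones, removes two of the three error terms, and improves the third to an algebraic rate.

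The original proof approximates the best terms of the Wiener chaos expansion. A separate counterexample shows that the truncation estimate behind this route is false as stated, so the theorem cannot be obtained from networks that emulate those terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

A deep operator network \cite{Lu} represents an operator as a finite sum of products. One factor of each product is computed from the input function by a branch net, and the other from the evaluation point by a trunk net. Eigel and Miranda \cite{EM} apply this format to the map from a Brownian motion $W$ to the solution of the scalar equation
\begin{equation}\label{eq:sde}
 \dd X_t=\mu(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x_0,\qquad t\in[0,T].
\end{equation}
Their SDEONet reads $m$ Haar coefficients of the noise and returns a sum of $p$ products. Its analysis in \cite{EM} rests on a truncation theorem for the Wiener chaos expansion and bounds for Malliavin derivatives of all orders \cite{HPS}, Stroock's formula, a system of differential equations for the chaos coefficients, and network approximation theorems for Hermite polynomials \cite{SZ} and H\"older functions \cite{PV}.

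This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \cite{EM} without any of these tools. The proof is one induction for an explicit recursion, and it gives the error $O(p^{-1/4})$ when $m\ge\sqrt p$.
\item We show that the truncation estimate used in \cite{EM} fails (Proposition~\ref{prop:counter}). This explains the change of method and is not used in the proof.
\end{itemize}

The result is \cite[Theorem~1.1]{EM}. In it, $\hat E$ is the error in $L^2([0,T]\times\Omega)$, the multi-indices of the $p$ best chaos terms are $k_1^*,\dots,k_p^*$, and
\[
 J_p:=\Big\{(q,\ell)\in\mathbb Z^2: q\ge0,\ \ell\ge1,\ \tbinom{q+\ell}{\ell}\le p\Big\},\qquad
 \varepsilon_T:=\Big(\frac{4}{e^2T}\Big)^{1/3}.
\]

\begin{theorem}[SDEONet approximation of a strong solution]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $p\ge1$ and $n\ge0$ be integers, $m$ a power of two and $0<\varepsilon<\varepsilon_T$. To exclude degenerate bounds, suppose that some $k_j^*\ne0$, which is automatic for $p\ge2$, and that $\varepsilon\le p/2$ in case $p\le\varepsilon_T$. Then there is a ReLU SDEONet with
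\begin{equation}\label{eq:main}
 \hat E\le B_p+\sqrt\varepsilon\,S_p+\varepsilon\sqrt{2(\varepsilon+p)},
\end{equation}
where $S_p\ge0$ is given by \eqref{eq:S} and
\[
 B_p:=\min_{(q,\ell)\in J_p}\left((1+x_0^2)\int_0^TC_3(t,K)\Big(\frac1{(q+1)!}+\frac{2T(1+t)}{\ell}\Big)\dd t\right)^{1/2}.
\]
If $m<\sqrt p$, this minimum is restricted to $\ell\le m$. The approximator $\mathcal A$ and the trunk net $\tau$ obey
\begin{align*}
 \Size(\mathcal A)&\le C_1\,p\,\max_j\big(|k_j^*|^3\log(1+|k_j^*|)\,|k_j^*|_0^2\big)\log(p/\varepsilon),\\
 \Depth(\mathcal A)&\le C_1\max_j\big(|k_j^*|\log^2(1+|k_j^*|)\,|k_j^*|_0\log(1+|k_j^*|_0)\big)\log(p/\varepsilon),\\
 \Size(\tau)&\le C_2\,p\,(\varepsilon/\sqrt T)^{-1/(n+1)},\\
 \Depth(\tau)&\le(2+\lceil\log_2(n+1)\rceil)(12+n).
\end{align*}
Here $C_1,C_2$ depend only on $T$, and $C_3$ depends only on $(t,K)$ and is nondecreasing in $t$. In fact, the network is independent of $\varepsilon$ and $n$, and $\hat E\le B_p$.
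\end{theorem}

Two comments on the statement are needed. First, we take an SDEONet to be any network of the architecture in Definition~\ref{def:sdeonet}, as in the training procedure of \cite{EM}. The definition in \cite{EM} also describes the branch and trunk outputs, without a tolerance, as approximations of the best chaos polynomials and their coefficients. Our outputs are not of this kind. If that description is imposed, with a tolerance that vanishes with $\varepsilon$, then the theorem is false (Section~\ref{sec:trunc}).

Second, four conventions are made explicit here: the exclusion of degenerate bounds, the restriction $\ell\le m$ for small $m$, that $K$ also controls the dependence on time, and that size counts nonzero parameters. Remark~\ref{rem:conventions} shows that the statement fails if any one of them is dropped. As in \cite{EM,HPS}, no particular value of $C_3$ is asserted.

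We know of no other proof of Theorem~\ref{thm:main}. Among later chaos-based works, \cite{Shi} extends the architecture to systems and to stochastic partial differential equations, and \cite{KLS} proves rates for processes whose chaos expansion is assumed to be compressible.

The ingredients of our construction are known. Networks based on Euler steps and on Picard iteration are already mentioned in the introduction of \cite{EM}, and time-interpolated Euler schemes are emulated in \cite{GHJZ,HJS}. Unrolling a Picard iteration into the layers of a neural operator is the method of \cite{FTO,FK} for semilinear partial differential equations and backward SDEs; see \cite[Section~6.4]{SWZ} for a survey of unrolling. That one Picard step updates a whole time grid at once underlies parallel sampling algorithms \cite{Shih,ACV}. Multiplication through an interpolated square is taken from Yarotsky \cite{Yar}. What we add is that these devices fit within the size and depth allowed by Theorem~\ref{thm:main} and beat its error bound.

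Sections~\ref{sec:sde} and~\ref{sec:don} fix the setting. The proof occupies Sections~\ref{sec:aux}--\ref{sec:recon}. The counterexample is stated in Section~\ref{sec:trunc} and verified in the appendix.

\section{SDEs and Wiener chaos}\label{sec:sde}

\subsection{Definitions and notation}

Let $(\mathcal F_t)$ be the filtration of $W$, and write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

\begin{assumption}\label{ass}
There is $K>0$ such that, for all $s,t\in[0,T]$ and $x,y\in\R$,
\begin{enumerate}
\item $|\mu(t,x)|+|\sigma(t,x)|\le K(1+|x|)$,
\item $|\mu(t,x)-\mu(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le K|x-y|$,
\item $|\mu(t,x)-\mu(s,x)|+|\sigma(t,x)-\sigma(s,x)|\le K(1+|x|)|t-s|$.
\end{enumerate}
\end{assumption}

The hypotheses of \cite[Assumption~2.1 and Theorem~2.3]{EM} are items 1 and 2 together with
\begin{equation}\label{eq:smooth}
 \mu,\sigma\in C^{1,\infty},\quad\text{and item 2 holds for }\partial_t^a\partial_x^b\mu,\ \partial_t^a\partial_x^b\sigma\quad(a\in\{0,1\},\ b\ge0).
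\end{equation}
The case $(a,b)=(1,0)$ implies item 3 once $K$ is at least the finite number $\max_t(|\partial_t\mu(t,0)|+|\partial_t\sigma(t,0)|)$. Thus every equation treated in \cite{EM} satisfies Assumption~\ref{ass}.

Equation \eqref{eq:sde} has a unique strong solution. For $T=1$ and $x_0=0$ it satisfies
\begin{equation}\label{eq:moments}
 \E X_t^4\le C(K),\qquad \|X_t-X_s\|^2\le C(K)|t-s|\qquad(s,t\in[0,1]);
\end{equation}
see \cite[Section~4.5]{KP}. The first bound comes from It\^o's formula for $x^4$ and Gronwall's inequality, and the second then follows from the It\^o isometry.

\subsection{Haar coordinates and chaos terms}

The Haar basis of $L^2([0,T])$ consists of $e_0=T^{-1/2}$ and the functions $e_{2^n+j}$ with $n\ge0$ and $0\le j<2^n$. The latter equals $(2^n/T)^{1/2}$ on the left half of $[jT2^{-n},(j+1)T2^{-n})$, the negative of this on the right half, and zero elsewhere. Put $G_i:=\int_0^Te_i\dd W$. If $N$ is a power of two, then $e_0,\dots,e_{N-1}$ span the step functions on the uniform grid with $N$ cells. Hence
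\begin{equation}\label{eq:haar}
 \text{each } W_{(j+1)T/N}-W_{jT/N}\text{ is a linear combination of }G_0,\dots,G_{N-1}.
\end{equation}

The remaining notation is needed only to read the theorem and the counterexample. For a finitely supported multi-index $\alpha$, let $|\alpha|$ be the sum of its entries and $|\alpha|_0$ the number of nonzero ones. With the normalised Hermite polynomials $H_n$, the variables $\Psi_\alpha:=\prod_iH_{\alpha_i}(G_i)$ form an orthonormal basis of $L^2(\mathcal F_T)$. The distinct indices $k_1^*,\dots,k_p^*$ are chosen to minimise
\[
 \hat E_{\rm Trunc}^2:=\int_0^T\|X_t-PX_t\|^2\dd t,
\]
where $P$ is the orthogonal projection onto the span of the $\Psi_{k_j^*}$. Finally,
\begin{equation}\label{eq:S}
 S_p:=\min_{(q,\ell)\in J_p}\left((1+x_0^2)\Big(C_4-\frac{T(C_5T)^{2q+2}}{(q+1)!\,(2q+3)}\Big(1+\frac1{C_5T}\Big)^{q+1}\Big)\right)^{1/2},
\end{equation}
with the constants $C_4(K,T)$ and $C_5(K,T)$ of \cite[Theorem~1.1]{EM}. Their values play no role below.

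\section{Deep operator networks}\label{sec:don}

\subsection{Neural networks}

A network is a sequence of affine maps $A_1,\dots,A_L$. It realises their composition, with the ReLU $z\mapsto z_+$ applied componentwise between consecutive maps. Its depth is $L$ and its size is the number of nonzero weights and biases. We use three elementary rules, the last two as in \cite[Section~2]{PV}.

\begin{itemize}
\item[(N1)] By the \emph{interpolant} of data on finitely many real nodes we mean the piecewise linear one, extended by constants beyond the outer nodes. If its kinks are $z_1,\dots,z_J$, it equals $c_0+\sum_\nu c_\nu(z-z_\nu)_+$. It is thus a network of depth $2$ and size at most $3J+1$. The identity $z=z_+-(-z)_+$ also has depth $2$.
\item[(N2)] Networks of equal depth can be run in parallel, and their sizes add.
\item[(N3)] Any number of networks can be composed so that the depths add and the size is at most four times the sum of the sizes. Indeed, inserting $z=z_+-(-z)_+$ at a junction at most doubles the sizes of the two adjacent affine maps.
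\end{itemize}

\subsection{SDEONet architecture}

\begin{definition}[{SDEONet, cf.\ \cite[Definition~3.10]{EM}}]\label{def:sdeonet}
An SDEONet with parameters $p,m$ consists of the encoder $W\mapsto G=(G_0,\dots,G_{m-1})$, a network $\mathcal A:\R^m\to\R^p$ called the approximator, and a network $\tau:\R\to\R^p$ called the trunk net. Its output and error are
\[
 \widetilde X_t:=\sum_{j=1}^p\mathcal A_j(G)\,\tau_j(t),\qquad
 \hat E^2:=\int_0^T\|X_t-\widetilde X_t\|^2\dd t.
\]
\end{definition}

\section{Convergence analysis}\label{sec:analysis}

Until Section~\ref{sec:recon} we take $T=1$ and $x_0=0$. Fix a power of two $N\le\min(p,m)$ and set
\[
 t_j:=j/N,\qquad \Delta_j:=W_{t_{j+1}}-W_{t_j},\qquad R:=2K\sqrt N.
\]
The letter $c$ denotes absolute constants, and $C$ denotes constants depending only on $K$. Since Assumption~\ref{ass} persists when $K$ grows, we may take $C$ nondecreasing in $K$.

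\subsection{Auxiliary results}\label{sec:aux}

For $f\in\{\mu,\sigma\}$ and $0\le j<N$, let $f_j$ be the interpolant of $f(t_j,\cdot)$ at the nodes $\nu/\sqrt N$, $\nu=-N,\dots,N$. Let $Q$ be the interpolant of $z^2$ at the nodes $\nu/N$, $\nu=-2N,\dots,2N$, and define the approximate product
\[
 \Pi(a,b):=\frac R4\Big(Q\Big(\frac aR+b\Big)-Q\Big(\frac aR-b\Big)\Big).
\]
By (N1), each of $\mu_j,\sigma_j,\Pi$ is a network of depth $2$ and size at most $cN$.

\begin{lemma}[Interpolation errors]\label{lem:interp}
We have $|f_j|\le R$. For $s\in[t_j,t_{j+1}]$, $x,y,b\in\R$ and $|a|\le R$,
\begin{align}
 |f(s,x)-f_j(y)|&\le K|x-y|+3K(1+x^2)N^{-1/2},\label{eq:coef}\\
 |\Pi(a,b)-ab|&\le R\,(N^{-2}+2b^4).\label{eq:prod}
\end{align}
\end{lemma}

\begin{proof}
The function $f_j$ is $K$-Lipschitz and bounded by $K(1+\sqrt N)\le R$. The difference $|f(t_j,x)-f_j(x)|$ is at most $KN^{-1/2}$ if $|x|\le\sqrt N$, and at most $K|x|\le Kx^2N^{-1/2}$ otherwise. Together with $|f(s,x)-f(t_j,x)|\le K(1+|x|)/N\le 2K(1+x^2)N^{-1/2}$, this gives \eqref{eq:coef}.

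With $z^2$ in place of $Q(z)$, the formula for $\Pi$ gives exactly $ab$. If $|b|\le1$, both arguments of $Q$ lie in $[-2,2]$, where $|Q(z)-z^2|\le N^{-2}$. If $|b|>1$, then $0\le Q\le4$ gives $|\Pi(a,b)|+|ab|\le R+R|b|\le2Rb^4$.
\end{proof}

\subsection{Approximation error}\label{sec:approx}

The approximator computes the following discrete Picard iterates. For $0\le i<N$ and $r\ge0$, put
\begin{equation}\label{eq:picard}
 Y_i^0:=0,\qquad
 Y_i^{r+1}:=\sum_{j<i}\Big(\frac{\mu_j(Y_j^r)}N+\Pi\big(\sigma_j(Y_j^r),\Delta_j\big)\Big),\qquad
 Y_i:=Y_i^{\log_2N}.
\end{equation}

\begin{lemma}[The approximator]\label{lem:branch}
There is a network $\mathcal A$ of depth $5\log_2N+2$ and size at most $cN^2(1+\log N)$ with $\mathcal A(G)=(Y_0,\dots,Y_{N-1},0,\dots,0)$. Moreover, $\|X_{t_i}-Y_i\|^2\le C/N$ for all $i<N$.
\end{lemma}

\begin{proof}
\emph{Complexity.} By \eqref{eq:haar}, the map $G\mapsto(Y^0,\Delta)$ is linear with at most $N^2$ nonzero entries. One step $(Y^r,\Delta)\mapsto(Y^{r+1},\Delta)$ has three stages, each of which passes $\Delta$ on unchanged. The first evaluates all $\mu_j$ and $\sigma_j$, the second forms the summands in \eqref{eq:picard}, and the third takes their partial sums. By (N1) and (N2), the stages have depths $2,2,1$ and sizes at most $cN^2$. A last linear map discards $\Delta$ and appends zeros. Now apply (N3).

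\emph{Error.} By induction on $r$, the variable $Y_j^r$ is $\mathcal F_{t_j}$-measurable. Subtracting \eqref{eq:picard} from the integral form of \eqref{eq:sde} gives
\begin{align*}
 X_{t_i}-Y_i^{r+1}
 ={}&\sum_{j<i}\int_{t_j}^{t_{j+1}}\big(\mu(s,X_s)-\mu_j(Y_j^r)\big)\dd s
 +\sum_{j<i}\int_{t_j}^{t_{j+1}}\big(\sigma(s,X_s)-\sigma_j(Y_j^r)\big)\dd W_s\\
 &+\sum_{j<i}\Big(\sigma_j(Y_j^r)\Delta_j-\Pi\big(\sigma_j(Y_j^r),\Delta_j\big)\Big).
\end{align*}
Write $d_i^r:=\|X_{t_i}-Y_i^r\|^2$. By \eqref{eq:coef} and \eqref{eq:moments}, both integrands have second moment at most $C(d_j^r+1/N)$ on $[t_j,t_{j+1}]$. By \eqref{eq:prod} and $\|\Delta_j^4\|=\sqrt{105}\,N^{-2}$, the last sum has norm at most $cR/N\le CN^{-1/2}$. The Cauchy--Schwarz inequality and the It\^o isometry therefore give a constant $A=A(K)$ with
\[
 d_i^0\le A,\qquad d_i^{r+1}\le\frac AN\Big(1+\sum_{j<i}d_j^r\Big).
\]
Since $\frac AN\sum_{j<i}e^{2At_j}\le A\int_0^{t_i}e^{2As}\dd s\le\frac12e^{2At_i}$, induction on $r$ yields
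\[
 d_i^r\le A\Big(\frac2N+2^{-r}\Big)e^{2At_i}.
\]
Take $r=\log_2N$.
\end{proof}

\subsection{Reconstruction error}\label{sec:recon}

It remains to interpolate in time and to return to general $T$ and $x_0$.

\begin{proposition}[Algebraic rate]\label{prop:rate}
Under Assumption~\ref{ass}, for every power of two $N\le\min(p,m)$ there is an SDEONet with
\[
 \sup_{t\in[0,T]}\|X_t-\widetilde X_t\|^2\le\Gamma(K,T)(1+x_0^2)\frac TN,
\]
where $\Gamma$ is nondecreasing in $T$, and
\begin{align*}
 \Depth(\mathcal A)&=5\log_2N+2,& \Size(\mathcal A)&\le cN^2(1+\log N),\\
 \Depth(\tau)&=2,& \Size(\tau)&\le10N.
\end{align*}
\end{proposition}

\begin{proof}
Let first $T=1$ and $x_0=0$, and take $\mathcal A$ from Lemma~\ref{lem:branch}. Let $\phi_i$ be the interpolant on $t_0,\dots,t_{N-1}$ that is $1$ at $t_i$ and $0$ at the other nodes. It has at most three kinks, so $\tau:=(\phi_0,\dots,\phi_{N-1},0,\dots,0)$ has the stated depth and size. On $[0,1]$ the $\phi_i$ are nonnegative, sum to one, and vanish where $|t-t_i|>1/N$. Hence, by \eqref{eq:moments} and Lemma~\ref{lem:branch},
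\[
 \|X_t-\widetilde X_t\|\le\sum_{i<N}\phi_i(t)\big(\|X_t-X_{t_i}\|+\|X_{t_i}-Y_i\|\big)\le CN^{-1/2}.
\]

In general, put $\rho:=\sqrt T(1+|x_0|)$ and $\theta:=\max(1,\sqrt T)$. The Brownian motion $T^{-1/2}W_{Ts}$ on $[0,1]$ has the same Haar coordinates $G_i$. It drives the equation for $(X_{Ts}-x_0)/\rho$, whose coefficients are
\[
 \bar\mu(s,z)=\frac{\sqrt T\,\mu(Ts,x_0+\rho z)}{1+|x_0|},\qquad
 \bar\sigma(s,z)=\frac{\sigma(Ts,x_0+\rho z)}{1+|x_0|}.
\]
As $1+|x_0+\rho z|\le\theta(1+|x_0|)(1+|z|)$, these satisfy Assumption~\ref{ass} with constant $K\theta^4$. Apply the first case, and replace $Y_i$ by $x_0+\rho Y_i$ and $\phi_i(t)$ by $\phi_i(t/T)$. This adds at most $N$ biases to $\mathcal A$ and multiplies the squared error by $\rho^2\le2T(1+x_0^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:rate} with the largest power of two $N\le\min(m,\sqrt p)$. Then either $2N>\sqrt p$ or $N=m<\sqrt p$.

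\emph{Error.} Every pair $(q,\ell)$ admitted in $B_p$ satisfies $\min\{(q+1)!,\ell\}\le3N$. This is clear for $q\le1$. For $q\ge2$ we have $p\ge\binom{\ell+2}2>\ell^2/2$, so $\ell<3N$ if $2N>\sqrt p$; in the other case $\ell\le m=N$. It follows that
\[
 \hat E^2\le(1+x_0^2)\,3T(1+T)\,\Gamma(K,T)\Big(\frac1{(q+1)!}+\frac T\ell\Big).
\]
Set $C_3(t,K):=6(1+2t)\Gamma(K,2t)$. Then $\int_{T/2}^TC_3(t,K)\dd t\ge3T(1+T)\Gamma(K,T)$, and thus $\hat E\le B_p$.

\emph{Complexity.} We have $\Depth(\mathcal A)\le c(1+\log p)$ and $\Size(\mathcal A)\le cp(1+\log p)$. Both maxima over $j$ in the theorem are at least $(\log2)^3$, because some $k_j^*\ne0$. The hypotheses on $\varepsilon$ give
\[
 p/\varepsilon\ge\min\big\{2,(\lfloor\varepsilon_T\rfloor+1)/\varepsilon_T\big\}>1,\qquad
 \log p\le\log(p/\varepsilon)+\log\varepsilon_T.
\]
So $1+\log p$ is at most $\log(p/\varepsilon)$ times a constant depending on $T$, which proves the bounds for $\mathcal A$. Those for $\tau$ hold with $C_2:=10\max(1,\varepsilon_T/\sqrt T)$.
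\end{proof}

\begin{remark}
For $m\ge\sqrt p$ the proof gives $\hat E=O(p^{-1/4})$. By contrast, $B_p$ decays more slowly than every power of $p$. Indeed, $B_p=O(p^{-a})$ would force $q\to\infty$ and $\ell\gtrsim p^{2a}$, which is incompatible with $\binom{q+\ell}{\ell}\le p$.
\end{remark}

\subsection{Truncation error}\label{sec:trunc}

The proof in \cite{EM} starts from the inequality $\hat E_{\rm Trunc}\le B_p$ \cite[Lemma~4.3]{EM}, a direct consequence of \cite[Theorem~3.3]{HPS}. Both assert a constant that depends only on $(t,K)$. No such constant exists.

\begin{proposition}[Lower bound of truncation error]\label{prop:counter}
Let $T=K=1$, and let $C_3(\cdot,1)$ be any positive integrable function. There are a power of two $p=m$, an initial value $x_0$, and time-independent coefficients satisfying Assumption~\ref{ass} and \eqref{eq:smooth}, such that $\hat E_{\rm Trunc}>B_p$.
\end{proposition}

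To see what this means for networks, suppose that $\sum_j\|\mathcal A_j(G)-\Psi_{k_j^*}\|^2\le\delta^2$ with $0\le\delta<1$. Then $\widetilde X_t$ lies within $\delta|\tau(t)|$ of $\sum_j\tau_j(t)\Psi_{k_j^*}$, whose norm is the Euclidean norm $|\tau(t)|$. Hence $|\tau(t)|\le\|\widetilde X_t\|/(1-\delta)$, and for any trunk net
\[
 \hat E_{\rm Trunc}\le\hat E+\frac\delta{1-\delta}\big(\|X\|_{L^2([0,T]\times\Omega)}+\hat E\big).
\]
If \eqref{eq:main} held for such networks with $\delta\to0$ as $\varepsilon\to0$, we would obtain $\hat E_{\rm Trunc}\le B_p$. Proposition~\ref{prop:counter} rules this out. In particular, it rules out the choice $\delta^2=\varepsilon$ made in \cite{EM}.

\section{Conclusion}

The bounds of \cite{EM} allow depth of order $\log p$ and size of order $p\log p$. This is enough for a Picard iteration on about $\sqrt p$ time steps, which already gives a smaller error than the theorem asks for. Two questions are not addressed here. One is the best possible exponent in place of $1/4$. The other is whether $\hat E_{\rm Trunc}\le B_p$ can be restored by letting $C_3$ depend on the individual equation and on $x_0$.

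\appendix
\section{Proofs of the negative results}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $k$ be a large even integer, and set
\[
 \lambda=3\cdot2^k,\qquad p=2^{k^2/2},\qquad x_0=\tfrac\pi2\lambda^8,
\]
\[
 \mu(x)=\lambda^{-3}\cos(x-x_0),\qquad \sigma(x)=\lambda\sin(x/\lambda^8).
\]
Then $|\mu|+|\sigma|\le1+|x|$, and $|\mu^{(b)}|+|\sigma^{(b)}|\le\lambda^{-3}+\lambda^{-7}\le1$ for all $b\ge1$. So the hypotheses hold with $K=1$. We show that $Z:=\cos(\lambda W_{1/3})$ correlates with $X_t$ much more than with any $p$ chaos polynomials.

\emph{Correlation with the solution.} The process $U=X-x_0$ satisfies
\[
 U_t=\lambda W_t+\lambda^{-3}\int_0^t\cos U_s\dd s+M_t,\qquad
 M_t:=\lambda\int_0^t\big(\cos(U_s/\lambda^8)-1\big)\dd W_s.
\]
The bounds $|\mu|\le1$ and $|\sigma|\le\lambda$ give $\|U_t\|\le2\lambda$. Hence $\|M_t\|\le2\lambda^{-6}$ and $\|U_t-\lambda W_t\|\le2\lambda^{-3}$. Replacing $U_s$ by $\lambda W_s$ in the drift, we obtain
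\[
 \Big\|X_t-x_0-\lambda W_t-\lambda^{-3}\int_0^t\cos(\lambda W_s)\dd s\Big\|\le4\lambda^{-6}.
\]
Now $|Z|\le1$, $\E Z>0$, and $\E[W_tZ]=0$ by symmetry. The product formula for cosines gives $\E[Z\cos(\lambda W_s)]\ge\frac12e^{-\lambda^2|s-1/3|/2}$. For $t\in[1/3,1]$ and large $k$, therefore,
\begin{equation}\label{eq:corr}
 \E[X_tZ]\ge\lambda^{-5}(1-e^{-\lambda^2/6})-4\lambda^{-6}\ge\tfrac12\lambda^{-5}.
\end{equation}

\emph{Correlation with chaos polynomials.} We have $W_{1/3}=\sum_ia_iG_i$ with $a_i=\int_0^{1/3}e_i$. Put $\nu_i=\lambda^2a_i^2$. The distance from $1/3$ to $2^{-n}\mathbb Z$ is $2^{-n}/3$, so each Haar level $n\ge0$ contains an index with $\nu_i=2^{2k-n}$. The identity $\E[e^{\mathrm iuG_0}H_b(G_0)]=e^{-u^2/2}(\mathrm iu)^b/\sqrt{b!}$ and independence give
\[
 |\E[Z\Psi_\alpha]|^2\le\big|\E[e^{\mathrm i\lambda W_{1/3}}\Psi_\alpha]\big|^2=\prod_ie^{-\nu_i}\frac{\nu_i^{\alpha_i}}{\alpha_i!}.
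\]
Each factor is a Poisson probability. By Fourier inversion, a Poisson probability with mean $\nu>0$ is at most
\[
 \frac1{2\pi}\int_{-\pi}^\pi e^{-\nu(1-\cos u)}\dd u\le\frac1{2\pi}\int_\R e^{-2\nu u^2/\pi^2}\dd u\le\nu^{-1/2}.
\]
Use this for the indices just found on levels $0,\dots,2k$, and bound the other factors by one. This gives $|\E[Z\Psi_\alpha]|^2\le2^{-k^2}$ for every $\alpha$. Hence $\|PZ\|\le\sqrt p\,2^{-k^2/2}=2^{-k^2/4}$.

\emph{Comparison.} By \eqref{eq:corr} and $\|X_t\|\le2\lambda^8$, for $t\in[1/3,1]$ and large $k$,
\[
 \|X_t-PX_t\|\ge\E[X_tZ]-\E[X_t\,PZ]\ge\tfrac12\lambda^{-5}-2\lambda^82^{-k^2/4}\ge\tfrac14\lambda^{-5}.
\]
Since $1+x_0^2\le3\lambda^{16}$, we get $\hat E_{\rm Trunc}^2\ge c\,(1+x_0^2)\,2^{-26k}$ with an absolute $c>0$.

On the other hand, take $\ell=2^{27k}$ and $q=\lfloor k/56\rfloor$. Then $\binom{q+\ell}\ell\le(\ell+1)^q\le2^{28kq}\le p$, and $(q+1)!\ge\ell$ for large $k$. Thus
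\[
 B_p^2\le5(1+x_0^2)\,2^{-27k}\int_0^1C_3(t,1)\dd t,
\]
which is smaller than $\hat E_{\rm Trunc}^2$ once $k$ is large.
\end{proof}

\begin{remark}[The conventions in Theorem~\ref{thm:main} are necessary]\label{rem:conventions}
If all $k_j^*=0$, or if $\varepsilon$ may approach $p$, the bound on $\Depth(\mathcal A)$ falls below $1$ and no network meets it.

For the other three conventions take $T=K=1$, $x_0=0$, $\mu=0$ and $\varepsilon=1/p$. The pair $q=\lceil\log\log p\rceil$, $\ell=\lceil\log^2p\rceil$ lies in $J_p$ for large $p$. So \eqref{eq:main}, with the unrestricted minimum, would give $\hat E^2=o(1/\log p)$.
\begin{enumerate}
\item \emph{Small $m$.} For $X=W$, the encoder determines only the values of $W$ on a grid with $m$ cells. The Brownian bridges in between give $\hat E^2\ge1/(6m)$, whatever $p$ is.
\item \emph{Dependence on time.} The coefficient $\sigma(t,x)=\sin(\omega t)$ satisfies \eqref{eq:smooth} and items 1 and 2 of Assumption~\ref{ass} with $K=1$ for all $\omega$. Here $X_t$ and $G$ are jointly Gaussian, and $\E X_t^2\to t/2$ and $\E[X_tG_i]\to0$ as $\omega\to\infty$. For any fixed $p$ and $m$, this forces $\liminf_{\omega\to\infty}\hat E^2\ge1/4$.
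\item \emph{Size.} The formula displayed in \cite[Definition~3.1]{EM} counts zero entries too, whereas the parallelisation rule and the approximation theorems used there count only nonzero ones. Suppose that zeros are counted, and let $X=W$, so that all $|k_j^*|=1$. The size bound then leaves only $O(\log p)$ inputs to the last affine map of $\mathcal A$. All $\widetilde X_t$ thus lie in a subspace of $L^2(\Omega)$ of dimension $r=O(\log p)$. The Karhunen--Lo\`eve expansion gives $\hat E^2\ge\sum_{j>r}\pi^{-2}(j-\frac12)^{-2}\gtrsim1/\log p$.
\end{enumerate}
\end{remark}

\end{document}
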